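# The gradient complexity of nonconvex optimization in narrow curved valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex functions with narrow curved valleys, such as quadratic penalty functions of regular nonlinear equality constraints, are studied. The hypothesis is that $F$ is $C^2$ on a neighborhood of the initial level set, and that each Hessian eigenvalue there either lies in $[\mu,L]$ or has modulus at most $a+M\|\nabla F\|$. The eigenspaces are unknown and may rotate, and no modulus of continuity is required of the Hessian. We show that this pointwise condition implies a secant inequality between points that are far apart in comparison with the width of the valley.

Let $\kappa=L/\mu$ and $\omega=a+\kappa M\varepsilon$, and let $\Delta$ bound the possible decrease of $F$. If the constants are known and $\mu/\omega$ exceeds an absolute constant, a method that uses only gradients finds a point with $\|\nabla F\|\le\varepsilon$ in

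$$O\big(\sqrt\kappa\,[(1+\Delta\omega/\varepsilon^2)\log(\mu/\omega)+\log 2\kappa]\big)$$

evaluations. The steepness of the valley thus enters only through a logarithm. For $\kappa\ge12$ and small $\varepsilon$, this bound is optimal, up to an absolute constant, among deterministic first-order methods in high dimension. Consequences for penalty functions and for some degenerate minimizers are derived.

**Key words:** Nonconvex optimization, ill-conditioning, spectral gap, secant inequality, penalty methods, nonmonotone methods, oracle complexity.

## 1 Introduction

Spectral gradient methods, which originate with Barzilai and Borwein [1], take occasional very long steps and allow the objective function to increase. Martínez, Pilotta and Raydan [16] applied them to penalized problems with linear constraints. They handled the ill-conditioning by refactorizing a KKT matrix from time to time. For the case in which no factorization is affordable, they suggested moving the linear constraints into the objective as well. Their work raises a basic question: how much does the ill-conditioning of a penalty function cost a method that sees only its gradient?

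The Hessian of a penalty function has a group of moderate eigenvalues and a group of very large ones. Luenberger [15] exploited this gap near a solution. Goujaud et al. [7] obtained improved rates under a spectral gap, globally for quadratics and locally for other functions. Kelner et al. [11] proved global bounds, logarithmic in the gaps, for sums of strongly convex functions acting on fixed orthogonal subspaces. For nonconvex functions, Doikov, Stich and Jaggi [4] remove the influence of the largest eigenvalues by computing their eigenvectors, assuming a Lipschitz Hessian. Davis, Drusvyatskiy and Jiang [3] follow a curved ravine near a minimizer with fourth-order growth.

The general global bounds for nonconvex problems grow as a power of the Lipschitz constant $L$ of the gradient. Steepest descent needs $O(L\Delta/\varepsilon^2)$ evaluations, which is optimal without further structure [2]. If $\nabla^2F\succeq-lI$, then $O(\sqrt{Ll}\,\Delta/\varepsilon^2)$ evaluations suffice [12]. In a curved valley, however, $l$ is large too. For

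$$F(x)=\frac\rho4(\|x\|^2-1)^2,$$

the tangential eigenvalue is $\rho(\|x\|^2-1)$. It equals $-\rho s^2/4$ at the midpoint of a chord of length $s$ of the unit sphere. So the small eigenvalues have no bound independent of $\rho$ on any convex set containing two points of the valley floor. On the other hand, their modulus is exactly $\|\nabla F(x)\|/\|x\|$.

We therefore allow the small eigenvalues to grow linearly with the gradient norm, and require the others to lie in $[\mu,L]$. The gap may close away from the valley floor. When the gap is wide at the target accuracy and the constants are known, we prove that steepness costs only a logarithmic factor. We also prove that deterministic methods cannot avoid this factor.

The algorithm alternates short steps with extrapolation. This idea goes back to the ravine method of Gelfand and Tsetlin [6], and it also underlies projective integration [5] and the methods of [3, 11]. Our main new tool is the secant inequality of Theorem 1. Its proof uses path lifting, as in the inverse function theorems of Hadamard [9] and John [10], together with a continuation through the spectral gap. For Hessians whose spectrum is uniformly separated from zero, secant bounds and first-order complexity have been studied by Su, Zhang and Zhao [17, 18].

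Section 2 contains the secant inequality. The algorithm is described in Section 3 and analyzed in Section 4. The lower bound is proved in Section 5. Section 6 treats penalty functions and degenerate minimizers, and Section 7 discusses the limits of the results.

## 2 A secant inequality

We deal with the problem

$$\text{Minimize } F(x)\quad\text{subject to } Ax=b. \tag{1}$$

Let $X=\{x: Ax=b\}$. We give the null space of $A$ the inner product $\langle u,v\rangle=u^TB_0v$, where $B_0$ is a fixed positive definite preconditioner. Norms, balls, the gradient $g(x)$ and the Hessian $H(x)$ all refer to the Euclidean space $X$. As in [16], evaluating $g(x)$ takes one ordinary gradient and one solve with a constant KKT matrix. A reader interested in unconstrained problems may take $X=\mathbb R^n$ and $B_0=I$.

**Assumption 1.** *$F$ is $C^2$ on an open set $\Omega\subset X$. There are constants $a,M>0$ and $0<\mu\le L$ such that, for all $x\in\Omega$, each eigenvalue $\lambda$ of $H(x)$ satisfies*

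$$|\lambda|\le \ell(x):=a+M\|g(x)\|\qquad\text{or}\qquad \mu\le\lambda\le L .$$

We write $\kappa=L/\mu$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $s=w-x$ and $y=g(w)-g(x)$. Assume that $\ell(x)\le\mu/32$, that $\kappa M\|s\|\le1/64$, and that $\Omega$ contains the closed ball with center $x$ and radius $15\kappa\|s\|$. Then*

$$|F(w)-F(x)-\langle g(x),s\rangle|\le 8\ell(x)\|s\|^2+\frac2\mu\|y\|^2 . \tag{2}$$

*Proof.* We will use only that each eigenvalue satisfies $|\lambda|\le\ell$ or $\mu\le|\lambda|\le L$. This property also holds for $-F$. It therefore suffices to bound $h(w)$ from above, where

$$h(z)=F(z)-F(x)-\langle g(x),z-x\rangle .$$

Move along the segment from $x$ to $w$. As long as $\ell\le\mu/4$ we have $\|H\|\le L$, and hence $\ell\le\ell(x)+ML\|s\|<\mu/4$. So $\ell<\mu/4$ on the whole segment. For every $z$ in the segment, the point $p=z-2\nabla h(z)/\mu$ then satisfies

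$$\|p-x\|\le3\kappa\|s\|. \tag{3}$$

Define

$$U=\{(z,t): z\in\Omega,\ 2\ell(z)<t<\mu\},\qquad \Psi(z,t)=\big(z-\nabla h(z)/t,\ t\big).$$

For $(z,t)\in U$, the number $t$ is not an eigenvalue of $H(z)$. Thus $\Psi$ is a local diffeomorphism on the open set $U$.

A *lift* of a path is a continuous path in $U$ that $\Psi$ maps to the given one. A lift is determined by its initial point, and it can be continued as long as it stays in a compact subset of $U$. Complete lifts depend continuously on the path, because nearby paths are lifted by the same finitely many local inverses.

Put $t_0=4\ell(x)\le\mu/8$. Given any $p$ satisfying (3), consider the path with the two legs

$$(x+\theta(p-x),\,t_0),\quad 0\le\theta\le1,\qquad\text{and}\qquad (p,\,t),\quad t_0\le t\le\mu/2 .$$

We lift it starting from $(x,t_0)$. Along the lift, set

$$u=\nabla h(z)/t,\qquad \psi=h(z)-\tfrac t2\|u\|^2 .$$

On the first leg, differentiation with respect to $\theta$ gives

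$$z'-u'=p-x,\qquad u'=H(t_0I-H)^{-1}(p-x).$$

The eigenvalues of $H$ have modulus less than $t_0/2$ or at least $2t_0$. Hence $\|u'\|\le2\|p-x\|$, and

$$\|u\|\le2\theta\|p-x\|,\qquad \psi'=t_0\langle u,p-x\rangle\le2t_0\theta\|p-x\|^2 .$$

On the second leg, differentiation with respect to $t$ gives

$$z'=u'=(H-tI)^{-1}u,\qquad \psi'=-\tfrac12\|u\|^2\le0 .$$

Each eigenvalue of $H$ is less than $t$ or at least $\mu$, so $\langle u,u'\rangle\le\|u\|^2/(\mu-t)$. Consequently $(\mu-t)\|u\|$ is nonincreasing.

Thus $\|u\|\le4\|p-x\|$ on both legs. By (3),

$$\|z-x\|\le15\kappa\|s\|,\qquad \ell(z)\le\ell(x)+Mt\|u\|\le\frac t4+\frac{3t}{16}=\frac{7t}{16}.$$

The lift stays in a compact subset of $U$, so it is complete. Call its endpoint $(\zeta(p),\mu/2)$. The estimates for $\psi'$ give

$$h(\zeta(p))-\frac1\mu\|\nabla h(\zeta(p))\|^2\le4\ell(x)\|p-x\|^2. \tag{4}$$

Now let $w_\theta=x+\theta s$ and $p_\theta=w_\theta-2\nabla h(w_\theta)/\mu$. Both $(w_\theta,\mu/2)$ and $(\zeta(p_\theta),\mu/2)$ are lifts of the path $(p_\theta,\mu/2)$, and both start at $(x,\mu/2)$. Therefore $\zeta(p_1)=w$. By (4),

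$$h(w)\le\frac{\|y\|^2}\mu+4\ell(x)\Big(2\|s\|^2+\frac{8\|y\|^2}{\mu^2}\Big).$$

Since $32\ell(x)\le\mu$, this yields (2). $\square$

**Remarks**

1. Suppose the hypotheses also hold with $x$ and $w$ interchanged. Adding the two inequalities gives
$$|\langle s,y\rangle|\le8(\ell(x)+\ell(w))\|s\|^2+\frac4\mu\|y\|^2. \tag{5}$$
This bounds the spectral coefficient $\langle s,y\rangle/\|s\|^2$ of [1, 16] by quantities at the two endpoints. The segment between them may climb far up the side of the valley.

2. Continuity of the Hessian is essential. The function $\frac\mu2\max\{x,0\}^2$ has second derivative $0$ or $\mu$ away from the origin. It violates (2) at $x=1/4$, $w=-1$ when $a$ and $M$ are small.

## 3 Short steps and long steps

**Assumption 2.** *The initial point $x_0\in\Omega$ satisfies $F(x_0)-\inf_\Omega F\le\Delta$. Moreover, $\Omega$ contains the closed ball of radius $1/M$ about each point of $\mathcal L=\{x\in\Omega:F(x)\le F(x_0)\}$.*

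In what follows, $\nu\le1/20000$ is a sufficiently small positive absolute constant. The letter $C$ denotes absolute constants that, in Sections 3 and 4, do not depend on $\nu$. Given $\varepsilon>0$, define

$$\omega=a+\kappa M\varepsilon,\qquad r=\frac{\nu\varepsilon}{\omega},\qquad \tau=\frac\mu{400}.$$

We assume that the gap is wide, in the sense that

$$\mu\ge\omega/\nu^4. \tag{6}$$

It follows that

$$a\le\frac{\nu\varepsilon}r,\qquad \kappa Mr\le\nu,\qquad \tau\nu^2r\ge2\varepsilon. \tag{7}$$

Let $x\in\mathcal L$ satisfy $\|g(x)\|<4Lr$, and let $\mathcal B$ be the closed ball with center $x$ and radius $20r$. A short step from $z$ approximately solves

$$\text{Minimize }\ \Phi_z(w)=F(w)+\frac\tau2\|w-z\|^2\quad\text{subject to } w\in\mathcal B. \tag{8}$$

**Lemma 1.** *Suppose that Assumptions 1 and 2 and (6) hold. Then (2) and (5) are valid for every pair of points of $\mathcal B$. Problem (8) has a unique solution $P(z)$, and $P$ is $2$-Lipschitz. For $z\in\mathcal B$, one can compute with $O(\sqrt\kappa)$ gradient evaluations a point $S(z)\in\mathcal B$ such that*

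$$\|S(z)-P(z)\|\le\nu\|z-P(z)\|, \tag{9}$$

$$F(S(z))\le F(z)-\frac\tau2\|S(z)-z\|^2, \tag{10}$$

$$F(S(z))\le F(P(z))+\tau\|z-P(z)\|^2 . \tag{11}$$

*Proof.* Move from $x$ along a radius of $\mathcal B$. As long as $\ell\le\mu$ we have $\|H\|\le L$, so $\|g\|\le24Lr$ and

$$\ell\le a+24\nu\mu\le25\nu\mu\le\tau/2 .$$

These bounds therefore hold throughout $\mathcal B$. Two points of $\mathcal B$ are at most $40r$ apart, and $620\kappa r\le1/M$. Hence Theorem 1 applies to them.

On $\mathcal B$, the function $\Phi_z$ is $\tau/2$-strongly convex and has an $(L+\tau)$-Lipschitz gradient. This gives the assertions about $P$.

The accelerated projected gradient method [19, Algorithm 1] evaluates gradients only in the feasible set. Started at $z$, it reaches after $N$ iterations an objective error of at most $2(L+\tau)\|z-P(z)\|^2/(N+1)^2$. With $N=O(\sqrt\kappa)$ we obtain

$$\Phi_z(S(z))\le\Phi_z(P(z))+\frac{\nu^2\tau}4\|z-P(z)\|^2 .$$

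This implies (11). By strong convexity, it also implies (9) and $\Phi_z(S(z))\le\Phi_z(z)$, which is (10). $\square$

**Algorithm 1.** *Gradient method for curved valleys*

Given the current iterate $x$, the following steps either stop or produce the next iterate $x_+$.

**Step 1.** If $\|g(x)\|\ge4Lr$, set $x_+=x-r\,g(x)/\|g(x)\|$ and finish the iteration. Otherwise, set $z_0=x$ and $j\leftarrow0$.

**Step 2.** Compute $z_{j+1}=S(z_j)$ and $s_j=z_{j+1}-z_j$. Apply the following tests in order.

(a) If $\|s_j\|>\nu r$, set $x_+=z_{j+1}$ and finish the iteration.

(b) If $\tau\|s_j\|\le\varepsilon/4$, compute $w\in\mathcal B$ with $\|w-P(z_j)\|\le\varepsilon/(2L)$ and $\Phi_{z_j}(w)\le\Phi_{z_j}(z_j)$. Stop and return $w$.

(c) If $j=0$ or $\|s_j\|<(1-\nu)\|s_{j-1}\|$, set $j\leftarrow j+1$ and repeat Step 2.

**Step 3.** Let $k$ be the integer for which $r/2<2^k\|s_{j-1}\|\le r$. Take the long step

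$$v_0=z_{j-1}+2^ks_{j-1}.$$

**Step 4.** Compute $v_{i+1}=S(v_i)$ for $i=0,\dots,k$, and set $x_+=v_{k+1}$.

Step 3 is reached when the short steps stop contracting. We will see that their direction is then nearly tangent to the valley. The value $F(v_0)$ may be much larger than $F(x)$, and Step 4 recovers from this increase. The method stores a bounded number of vectors and uses no function values.

## 4 Global convergence

Assumptions 1 and 2 and condition (6) are in force in this section. Lemmas 2–4 concern an iteration that reaches Step 3. Write

$$u=P(z_{j-1}),\qquad d_0=u-z_{j-1},\qquad \gamma=\tau\|d_0\|,\qquad \Lambda=2^k,\qquad R=\Lambda\|d_0\|.$$

By (9),

$$\|s_{j-1}-d_0\|=\|z_j-u\|\le\nu\|d_0\|. \tag{12}$$

Since neither (a) nor (b) applied to $s_{j-1}$, we have

$$\gamma\ge\varepsilon/5,\qquad 1/\Lambda\le2\nu,\qquad r/3\le R\le1.1\,r. \tag{13}$$

Moreover, $\|s_i\|\le(1-\nu)^i\nu r$ for $i<j$, so $\|z_i-x\|\le r$ for $i\le j$.

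We have $\|P(x)-x\|\le r$, and $P$ is $2$-Lipschitz. So $P(z)$ is interior to $\mathcal B$ whenever $\|z-x\|\le9r$, and in that case $g(P(z))=\tau(z-P(z))$. In particular, $g(u)=-\tau d_0$.

For $\|d\|\le7r$, define

$$p(d)=P(z_{j-1}+d)-u,\qquad q(d)=d-p(d).$$

These maps act as the components of $d$ along and across the valley. They vanish at $0$, have Lipschitz constants $2$ and $3$ respectively, and satisfy

$$g(u+p(d))=g(u)+\tau q(d).$$

Put $h(p)=F(u+p)-F(u)-\langle g(u),p\rangle$. Then $p(d)$ minimizes $h(p)+\frac\tau2\|p-d\|^2$ subject to $u+p\in\mathcal B$.

By (7) and (13),

$$\ell(u)\le\frac{6\nu\gamma}r\le\frac{7\nu\tau}\Lambda,\qquad \ell(u+p(d))\le7\nu\tau\Big(\frac1\Lambda+\frac{\|d\|}r\Big).$$

Hence (2) gives

$$|h(p(d))|\le\tau\Big(\frac{56\nu}\Lambda\|p(d)\|^2+\frac1{200}\|q(d)\|^2\Big). \tag{14}$$

If $\|d\|,\|d'\|\le\delta\le7r$, and we write $\bar p=p(d)-p(d')$ and $\bar q=q(d)-q(d')$, then (5) gives

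$$|\langle\bar p,\bar q\rangle|\le112\nu\Big(\frac1\Lambda+\frac\delta r\Big)\|\bar p\|^2+\frac1{100}\|\bar q\|^2. \tag{15}$$

**Lemma 2.** *We have $\|q(d_0)\|\le C\sqrt\nu\,\|d_0\|$. Furthermore, if $\|d\|\le3r$, then*

$$\|q(p(d))\|\le\frac19\|q(d)\|+C\sqrt{\nu/\Lambda}\,\|d\|, \tag{16}$$

$$\|q(2d)\|\le3\|q(d)\|+C\sqrt{\nu\,(1/\Lambda+\|d\|/r)}\;\|d\|. \tag{17}$$

*Proof.* Note that $p(d_0)=P(u)-u$. By (12) and the Lipschitz property, $\|z_j-P(z_j)\|\le3\|d_0\|$. Using (9), we get

$$\|s_j-p(d_0)\|\le\|S(z_j)-P(z_j)\|+3\|z_j-u\|\le6\nu\|d_0\|.$$

Test (c) did not apply, so $\|s_j\|\ge(1-\nu)^2\|d_0\|$. Hence $\|p(d_0)\|\ge(1-8\nu)\|d_0\|$. Expanding $\|p(d_0)+q(d_0)\|^2$ and applying (15), we obtain

$$\|d_0\|^2\ge(1-C\nu)\|p(d_0)\|^2+0.98\|q(d_0)\|^2 .$$

The first assertion follows.

Next, write $p=p(d)$, $q=q(d)$, $p'=p(p(d))$ and $q'=q(p(d))$. The minimizing property of $p'$ gives

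$$h(p')+\frac\tau2\|q'\|^2\le h(p).$$

Applying (14) to both values of $h$ yields $99\|q'\|^2\le\|q\|^2+C\nu\|d\|^2/\Lambda$. This proves (16).

Finally, let $p_2=p(2d)$, $q_2=q(2d)$ and $e=q_2-2q=-(p_2-2p)$. Then

$$\|e\|^2=\langle p_2,q_2\rangle-2\langle p_2-p,\,q_2-q\rangle-2\langle p,q\rangle .$$

Apply (15) to the three products, with $q_2=2q+e$ and $q_2-q=q+e$. The result is

$$\|e\|^2\le C\nu\Big(\frac1\Lambda+\frac{\|d\|}r\Big)\|d\|^2+\frac{14\|q\|^2+6\|e\|^2}{100},$$

which implies (17). $\square$

The next lemma carries the information obtained at the length $\|d_0\|$ to the much greater length $R$.

**Lemma 3.** *$\|q(\Lambda d_0)\|\le C\sqrt\nu\,R$.*

*Proof.* Define an auxiliary sequence by $d_{i+1}=p(2d_i)$ for $0\le i<k$, and put

$$\beta_i=\frac{\|q(d_i)\|}{2^i\|d_0\|},\qquad \theta_i=\sqrt\nu\;2^{(i-k)/2}.$$

Suppose that $\|d_i\|\le2\cdot2^i\|d_0\|$ for all indices up to the current one. Then $\|2d_i\|\le3r$ and $1/\Lambda+\|d_i\|/r\le4\cdot2^{i-k}$. By (17),

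$$\|q(2d_i)\|\le(3\beta_i+C\theta_i)\,2^i\|d_0\|.$$

Using (16) and the identity $d_{i+1}=2d_i-q(2d_i)$, we deduce that

$$\beta_{i+1}\le\frac{\beta_i}6+C\theta_i,\qquad \Big\|\frac{d_{i+1}}{2^{i+1}}-\frac{d_i}{2^i}\Big\|\le C(\beta_i+\theta_i)\|d_0\|.$$

We know that $\beta_0\le C\sqrt\nu$ and $\sum_{i<k}\theta_i\le3\sqrt\nu$. So the sum of the $\beta_i$ is at most $C\sqrt\nu$, and

$$\|2^{-(i+1)}d_{i+1}-d_0\|\le C\sqrt\nu\,\|d_0\| .$$

For small $\nu$, this closes the induction. At $i=k$, both $\|d_k-\Lambda d_0\|$ and $\|q(d_k)\|$ are at most $C\sqrt\nu R$. The lemma follows because $q$ is $3$-Lipschitz. $\square$

**Lemma 4.** *The point computed in Step 4 satisfies $F(x_+)\le F(x)-\varepsilon r/30$.*

*Proof.* Put $e_i=v_i-z_{j-1}$, $p_i=p(e_i)$ and $q_i=q(e_i)$. Then

$$P(v_i)=u+p_i,\qquad v_i-P(v_i)=q_i-d_0 .$$

By (12), $\|e_0-\Lambda d_0\|\le\nu R$. Lemma 3 therefore gives $\|q_0\|\le C\sqrt\nu R$. Also, by (13),

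$$\|d_0\|=R/\Lambda\le\sqrt{2\nu/\Lambda}\;R. \tag{18}$$

Suppose that $\|e_i\|\le3r$ for all indices up to the current one. By (9),

$$\|e_{i+1}-p_i\|\le2\|d_0\|+\nu\|q_i\| .$$

In particular, $\|e_{i+1}\|\le7r$. Combining this estimate with (16) and (18), we find

$$\|q_{i+1}\|\le\|q(p_i)\|+3\|e_{i+1}-p_i\|\le\tfrac12\|q_i\|+C\sqrt{\nu/\Lambda}\;R .$$

Consequently,

$$\|q_i\|+\|e_{i+1}-e_i\|\le C\sqrt\nu\,R\,(2^{-i}+\Lambda^{-1/2}).$$

Since $(k+1)2^{-k/2}\le2$, these bounds sum to at most $C\sqrt\nu R$ over $i\le k$. For small $\nu$, the condition $\|e_i\|\le3r$ is thus preserved. At the last index,

$$\|p_k-\Lambda d_0\|\le C\sqrt\nu\,R,\qquad \|q_k\|^2+\|d_0\|^2\le C\nu R^2/\Lambda .$$

Observe that $\tau R^2/\Lambda=\gamma R=-\langle g(u),\Lambda d_0\rangle$. By (11) and (14),

$$
\begin{aligned}
F(v_{k+1})&\le F(u)+\langle g(u),p_k\rangle+h(p_k)+\tau\|q_k-d_0\|^2\\
&\le F(u)-(1-C\sqrt\nu)\,\gamma R\;\le\; F(u)-\gamma R/2 .
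\end{aligned}
$$

Finally, $F(u)\le F(z_{j-1})\le F(x)$, and $\gamma R\ge\varepsilon r/15$ by (13). $\square$

The value of $\nu$ is now fixed.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and condition (6) hold. Then Algorithm 1, started at $x_0$, returns a point $w\in\mathcal L$ with $\|g(w)\|\le\varepsilon$ after*

$$O\Big(\sqrt\kappa\,\Big[\Big(1+\frac{\Delta\omega}{\varepsilon^2}\Big)\log\frac\mu\omega+\log2\kappa\Big]\Big) \tag{19}$$

*gradient evaluations, where $\omega=a+\kappa M\varepsilon$. The implied constant is absolute.*

*Proof.* We first show that each completed iteration reduces $F$ by at least $\varepsilon r/30$.

Suppose that the iteration ends in Step 1, and let $G=\|g(x)\|\ge4Lr$. As long as $\|g-g(x)\|\le G/2$ along the step, we have $\|H\|\le L+\frac32MG$. Hence

$$\|g-g(x)\|\le Lr+\tfrac32\nu G<G/2 .$$

So the bound holds along the whole step, and the decrease is at least $Gr/2\ge2Lr^2\ge\varepsilon r$.

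If the iteration ends in Step 2(a), then (10) and (7) give a decrease of at least $\tau\nu^2r^2/2\ge\varepsilon r$. The remaining case is Lemma 4. Thus the iterates stay in $\mathcal L$, and there are at most $1+30\Delta\omega/(\nu\varepsilon^2)$ iterations.

While Step 2 is being repeated,

$$\varepsilon/(4\tau)<\|s_j\|\le(1-\nu)^j\nu r .$$

In Step 3, $2^k\le4\tau r/\varepsilon\le\mu/\omega$. So each iteration takes $O(\log(\mu/\omega))$ short steps, each costing $O(\sqrt\kappa)$ evaluations.

When test (b) applies, $P(z_j)$ is interior to $\mathcal B$ and

$$\|g(P(z_j))\|=\tau\|z_j-P(z_j)\|\le\varepsilon/2 .$$

Each restart of the accelerated method on $\Phi_{z_j}$ multiplies the distance to $P(z_j)$ by at most $\nu$ and does not increase $\Phi_{z_j}$. Hence $O(\log2\kappa)$ restarts produce $w$. Since $\|H\|\le L$ on $\mathcal B$, we get $\|g(w)\|\le\varepsilon$. Also $F(w)\le F(z_j)\le F(x_0)$. $\square$

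## 5 Optimality of the bound

We now show that the factors in the leading term of (19) are necessary simultaneously. The construction uses a nonconvex chain of the type introduced by Carmon, Duchi, Hinder and Sidford [2]. Quadratic chains are inserted between its links, a device used for min-max problems in [13]. Here they are designed to preserve the spectral gap.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $a,M,\varepsilon>0$ and $\omega_0=a+M\varepsilon$. Assume that $\kappa=L/\mu\ge12$, $\mu\ge81\omega_0$ and $\Delta\omega_0\ge C\varepsilon^2$. For every deterministic method that evaluates $F$ and its gradient, there are a dimension $n$ and a function satisfying Assumptions 1 and 2, with $\Omega=X=\mathbb R^n$ and $x_0=0$, on which the method needs at least*

$$c\,\sqrt\kappa\;\frac{\Delta\omega_0}{\varepsilon^2}\,\log\frac\mu{\omega_0} \tag{20}$$

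*evaluations to produce a point with $\|g\|\le\varepsilon$.*

*Proof.* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\xi,\zeta\in\mathbb R^T$, with the convention $\zeta_0=1$, define

$$\varphi(\xi,\zeta)=\sum_{i=1}^T\Big[-\chi(\zeta_{i-1})(2+\arctan\xi_i)+\int_{\xi_i}^\infty\chi(-t)\,dt\Big].$$

No variable occurs in two summands. The following properties are checked directly, with an absolute constant $K\ge1$.

(i) $\varphi(0)\le0$ and $\varphi\ge-4T$.

(ii) All first partial derivatives lie in $[-K,0]$, and $\|\nabla^2\varphi\|\le K$.

(iii) If $\zeta_{i-1}\ge1$ and $\xi_i\le2$, then $\partial\varphi/\partial\xi_i\le-1/5$.

(iv) If $\zeta_i\ge1$ and $\xi_i\ge0$ for all $i$, then $\|\nabla^2\varphi\|\le\max_i|\partial\varphi/\partial\xi_i|$.

*The quadratic blocks.* Define $\beta\in[1/3,1)$ by $(1+\beta)/(1-\beta)=\sqrt{\kappa/3}$. Let $m$ be the largest integer with $\beta^{-2(m-1)}\le\mu/(9\omega_0)$. Then $m\ge2$. Since $\log(1/\beta)\le4\sqrt{3/\kappa}$, we have

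$$m\ge\frac{\sqrt\kappa}{16\sqrt3}\log\frac\mu{\omega_0}. \tag{21}$$

For $y\in\mathbb R^m$, put $(Dy)_j=y_{j+1}-\beta y_j$ for $j<m$, and

$$E(y)=y^TJy=\frac{2\mu}{(1-\beta)^2}\|Dy\|^2 .$$

The spectrum of $DD^T$ lies in $[(1-\beta)^2,(1+\beta)^2]$. So the nonzero eigenvalues of $J$ lie in $[2\mu,2L/3]$. The kernel of $J$ is spanned by the positive unit vector $v$ proportional to $(1,\beta,\dots,\beta^{m-1})$. We claim that

$$\big(y_j/v_j-\langle v,y\rangle\big)^2\le\frac{E(y)}{2\omega_0},\qquad j=1,\dots,m. \tag{22}$$

To see this, let $\tilde y$ solve $D\tilde y=Dy$ with $\tilde y_1=0$. By the Cauchy–Schwarz inequality,

$$\|\tilde y\|_\infty^2\le\frac{\|Dy\|^2}{1-\beta^2}.$$

Also $y-\langle v,y\rangle v=\tilde y-\langle v,\tilde y\rangle v$. The maximum norm of this vector is at most $3\|\tilde y\|_\infty$, because $\|v\|_1\|v\|_\infty\le2$. Since $v_j^2\ge\beta^{2(m-1)}(1-\beta^2)$, the left side of (22) is at most $9\beta^{-2(m-1)}E(y)/(2\mu)$. The claim follows from the choice of $m$.

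*The function.* Set $\eta=40K\varepsilon/\omega_0$ and $T=\lfloor\Delta/(40\varepsilon\eta)\rfloor$. For $x=(x^1,\dots,x^T)$ with $x^i\in\mathbb R^m$, define

$$F(x)=\frac12\sum_{i=1}^TE(x^i)+10\varepsilon\eta\,\varphi(\xi,\zeta),\qquad \xi_i=\frac{x^i_1}{\eta v_1},\quad \zeta_i=\frac{x^i_m}{\eta v_m}.$$

By (i), $F(0)-\inf F\le\Delta$.

Suppose that $\|g(x)\|\le\varepsilon$, and write $E(x^i)=2\omega_0t^2$ with $t\ge0$. Differentiate $F$ in block $i$ along $x^i-\langle v,x^i\rangle v$, a vector of norm at most $t$. By (ii) and (22),

$$2\omega_0t^2\le\varepsilon t+20K\varepsilon t .$$

Therefore $|\xi_i-\zeta_i|\le2t/\eta\le1$.

The derivative of $F$ in block $i$ along $v$ is

$$10\varepsilon\Big(\frac{\partial\varphi}{\partial\xi_i}+\frac{\partial\varphi}{\partial\zeta_i}\Big).$$

If $i$ were the first index with $\zeta_i<1$, then (ii) and (iii) would make this derivative at most $-2\varepsilon$, which is impossible. Hence $\zeta_i\ge1$ and $\xi_i\ge0$ for all $i$. Using (iv), we conclude that

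$$\|g(x)\|\le\varepsilon\quad\Longrightarrow\quad \zeta_T\ge1\ \text{ and }\ \|\nabla^2\varphi\|\le\frac{\|g(x)\|}{10\varepsilon}. \tag{23}$$

*The spectrum.* At an arbitrary point $x$, let $\vartheta=\|\nabla^2\varphi\|/K$. By (ii) and (23), $\vartheta\le\min\{1,\|g(x)\|/\varepsilon\}$. Thus

$$\vartheta\omega_0\le a+M\|g(x)\|.$$

By (22), the second derivative of the nonquadratic part of $F$ in a direction $y$ has modulus at most

$$\frac{\vartheta\omega_0}4\sum_i\Big[\Big(\frac{y_1^i}{v_1}\Big)^2+\Big(\frac{y_m^i}{v_m}\Big)^2\Big]\le\sum_i\Big[\vartheta\omega_0\langle v,y^i\rangle^2+\frac12E(y^i)\Big].$$

So $H(x)$ lies between the block diagonal matrices with blocks

$$-\vartheta\omega_0vv^T+\tfrac12J\qquad\text{and}\qquad \vartheta\omega_0vv^T+\tfrac32J .$$

By Weyl's monotonicity theorem, $T$ eigenvalues of $H(x)$ have modulus at most $\vartheta\omega_0$, and the rest lie in $[\mu,L]$. Assumption 1 holds.

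*The number of evaluations.* Number the $N=mT$ coordinates block by block. If the coordinates $j,\dots,N$ of $x$ vanish, then the coordinates $j+1,\dots,N$ of $g(x)$ vanish. This is because $J$ is tridiagonal and $\chi(0)=\chi'(0)=0$.

As in [2], run the method on $F(U^Tx)$, where $U\in\mathbb R^{2N\times N}$ has orthonormal columns. Choose the $j$th column orthogonal to the earlier columns and to the first $j$ points produced by the method. The answer at the $j$th point depends only on the first $j$ columns, so this choice is consistent. The embedding adds only zero eigenvalues and preserves both assumptions.

The first $N$ points all have $\zeta_T=0$. By (23), none of them satisfies $\|g\|\le\varepsilon$. Now (20) follows from (21) and the definition of $T$. $\square$

**Remark.** Suppose that the hypotheses of Theorems 2 and 3 both hold. If $\kappa M\varepsilon\le a$ and $\Delta a/\varepsilon^2\ge\log2\kappa$, the dimension-independent deterministic complexity is

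$$\Theta\Big(\sqrt{\frac L\mu}\;\frac{a\Delta}{\varepsilon^2}\,\log\frac\mu a\Big),$$

with absolute constants. For each fixed $\kappa\ge12$, the bounds (19) and (20) agree in all the other parameters, including $M$.

## 6 Penalty functions and degenerate minimizers

The following observation is used to verify Assumption 1.

**Lemma 5.** *Let $H_0$ and $E$ be symmetric, with $\|E\|\le\ell/2$. Suppose that the spectrum of $H_0$ lies in $[-\ell/2,\ell/2]\cup[2\mu,L/2]$. Then the spectrum of $H_0+E$ lies in $[-\ell,\ell]\cup[\mu,L]$.*

*Proof.* Each eigenvalue $\lambda$ of $H_0+E$ is within $\ell/2$ of an eigenvalue $\lambda_0$ of $H_0$. If $|\lambda_0|\le\ell/2$, then $|\lambda|\le\ell$. If $\lambda_0\in[2\mu,L/2]$ and $\lambda\notin[\mu,L]$, then $|\lambda|\le2|\lambda-\lambda_0|\le\ell$. $\square$

Consider the minimization of $f$ on $X$ subject to the additional constraints $c(x)=0$, and let

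$$F(x)=f(x)+\frac\rho2\|c(x)\|^2 .$$

**Corollary 1.** *Let $c(x_0)=0$ and $\delta>0$. Let $\Omega$ be the set of points at distance less than $2\delta$ from $\{x:\|c(x)\|\le1\}$. Suppose that, on $\Omega$, the functions $f$ and $c$ are $C^2$, $f\ge f(x_0)-\Delta$, the Jacobian $c'$ is surjective with singular values in $[\sigma_1,\sigma_2]$, and*

$$\|\nabla f\|\le G,\qquad\|\nabla^2f\|\le L_f,\qquad\Big\|\sum_i\lambda_i\nabla^2c_i\Big\|\le L_c\|\lambda\|\ \text{ for all }\lambda,$$

*where all the constants are positive. Let $0<\varepsilon'\le\varepsilon\le1/2$. Then Algorithm 1, applied to $F$ with a suitable fixed $\rho$, finds $x$ and $\lambda=\rho c(x)$ such that*

$$\|\nabla f(x)+c'(x)^T\lambda\|\le\varepsilon,\qquad\|c(x)\|\le\varepsilon'$$

*with $O(\varepsilon^{-2}\log(1/\varepsilon'))$ evaluations of the gradient of $F$. The implied constant depends only on $\delta,\Delta,\sigma_1,\sigma_2,G,L_f$ and $L_c$.*

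*Proof.* From $g=\nabla f+\rho c'^Tc$ we obtain

$$\rho\sigma_1\|c\|\le G+\|g\|. \tag{24}$$

Hence $H=\rho c'^Tc'+E$, with $\|E\|\le L_f+L_c(G+\|g\|)/\sigma_1$. By Lemma 5, Assumption 1 holds with

$$a=2L_f+\frac{2L_cG}{\sigma_1},\quad M=\max\Big\{\frac{2L_c}{\sigma_1},\frac1\delta\Big\},\quad \mu=\frac{\rho\sigma_1^2}2,\quad L=2\rho\sigma_2^2 .$$

None of $a$, $M$, $\kappa$ and $\omega$ depends on $\rho$. Take

$$\rho=\max\Big\{2\Delta,\ \frac{2\omega}{\nu^4\sigma_1^2},\ \frac{G+\varepsilon}{\sigma_1\varepsilon'}\Big\}.$$

The first term ensures that $\|c\|\le1$ on $\mathcal L$, which gives Assumption 2. The second term gives (6). The result follows from Theorem 2 and (24). $\square$

For comparison, the proximal penalty method of Lin, Ma and Xu [14] needs $\tilde O(\varepsilon^{-3})$ first-order steps when $\varepsilon'=\varepsilon$, in a setting that also admits inequalities. The order $\varepsilon^{-2}$ is known for methods that use the constraints separately and solve linear systems with their Jacobian [8]. Corollary 1 attains it, up to a logarithm, from the gradient of a single quadratic penalty function.

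The term $M\|g\|$ also absorbs the effect of a nonlinear change of variables. This gives a nearly linear rate at certain degenerate minimizers of arbitrary order. See [3] for the general case of fourth-order growth.

**Corollary 2.** *Suppose that, near $x^*$,*

$$F(x)=F(x^*)+\|u\|^p+\|w\|^2,$$

*where $p>2$ and $x\mapsto(u,w)$ is a $C^2$ local diffeomorphism that vanishes at $x^*$. From any $x_0$ close enough to $x^*$, successive runs of Algorithm 1 with suitable constants reach $\|g\|\le\varepsilon$ in $O(\log^2(1/\varepsilon))$ gradient evaluations as $\varepsilon\to0$. The implied constant depends on $F$. The algorithm does not use the diffeomorphism.*

*Proof.* Let $\Omega$ be a small neighborhood of $x^*$, and put $\theta=(p-2)/(p-1)$. On $\Omega$, the norm $\|g\|$ is comparable to $\|u\|^{p-1}+\|w\|$.

By the chain rule, $H=H_0+E$, where $\|E\|=O(\|g\|)$ and $H_0$ is congruent, through the Jacobian of the diffeomorphism, to the Hessian of $\|u\|^p+\|w\|^2$. By the min-max principle, each eigenvalue of $H_0$ either is $O(\|u\|^{p-2})$ or lies in a fixed compact interval of positive numbers.

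By Lemma 5, there are constants $K,\mu,L$ such that every eigenvalue of $H$ lies in $[\mu,L]$ or has modulus at most $K\|g\|^\theta$. After increasing $K$ if necessary, we also have

$$F-F(x^*)\le K\|g\|^{2-\theta}.$$

In the $i$th run, start from the previous output and use

$$\varepsilon_i=2^{-i}\|g(x_0)\|,\qquad a=K\varepsilon_i^\theta,\qquad M=K\varepsilon_i^{\theta-1}.$$

Assumption 1 holds because $t^\theta\le\varepsilon_i^\theta+\varepsilon_i^{\theta-1}t$ for all $t\ge0$. If $x_0$ is close to $x^*$, then the level set, $1/M$ and $\omega$ are all small. So Assumption 2 and (6) hold, with $\Delta=K(2\varepsilon_i)^{2-\theta}$.

Thus $\Delta\omega/\varepsilon_i^2=O(1)$, and the run costs $O(\log(1/\varepsilon_i))$ evaluations. Summing over the $O(\log(1/\varepsilon))$ runs completes the proof. $\square$

## 7 Final remarks

Under Assumptions 1 and 2 and a wide gap, the complexity of finding an approximate stationary point is governed by the curvature along the valley and by the condition number across it. The ratio of the two scales contributes a logarithm, and Theorem 3 shows that deterministic methods must pay it. In particular, the ill-conditioning of quadratic penalties for regular equality constraints can be overcome without factorizations.

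The results have limits. Algorithm 1 needs valid values of $a$, $M$, $\mu$ and $L$. Its absolute constants were chosen to simplify the proofs, and we make no claim about its practical performance. The lower bound does not cover randomized methods. The terms containing $M$ in (19) and (20) differ by a factor of $\kappa$.

One-sided penalties, including the exponential penalty of [16], are not covered uniformly in the penalty parameter. When a constraint becomes active, an eigenvalue crosses the gap while the gradient stays bounded. The second remark of Section 2 shows that the secant inequality can fail at such a transition, so this case needs a different argument.
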